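# The True Cost of Extrapolated SGLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagapetyan et al. (2017) argued that stochastic gradient Langevin dynamics (SGLD) saves at most a constant factor over the full-gradient Euler method, and that Richardson–Romberg extrapolation favours full gradients. We determine how far the cost can be reduced by reweighting the output of SGLD. We keep their setting: $N$ strongly convex terms with Lipschitz gradients, bounded gradient variance at the mode, fixed dimension and a warm start. We allow any data-independent linear combination of the iterates of independent runs, provided that the stepsizes obey stability and noise conditions like theirs, the stepsize at most doubles per step, and the batchsize does not decrease within a run.

For root mean squared error $\delta/\sqrt N$ on Lipschitz functionals, with $N^{-12/5}\le\delta\le1/2$, the optimal worst-case cost has exact order $N\delta^{-9/4}$. Four chains with batchsize one attain it. Full gradients cost at least order $N\delta^{-5/2}$, and nonnegative weights cost order $N\delta^{-3}$ at every batchsize. The exponent $9/4$ is forced by a single outlying observation, already for the posterior mean in one dimension.

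## 1 Introduction

SGLD (Welling and Teh, 2011) replaces the gradient of a log posterior by a minibatch estimate. Its steps are cheap, but the gradient noise creates a bias. Nagapetyan et al. (2017) compared it with the Euler method as the size $N$ of the dataset grows. They observed that the stepsize $h$ and batchsize $n$ must keep $\eta=N^2h/n$ bounded, and concluded that all batchsizes cost about the same. They also suggested that extrapolation in the stepsize leaves the subsampling bias in place, so that full gradients become preferable.

Later work confirmed that a cost of about one pass through the data is hard to avoid (Brosse et al., 2018; Johndrow et al., 2020; Pillai et al., 2024). Oracle lower bounds for producing one sample are given by Chatterji et al. (2022) and Chen et al. (2026). These results do not determine how many passes SGLD needs to reach an error of $\delta$ posterior widths.

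The closest study of that question is Majka et al. (2026). For plain averages and Lipschitz Hessians, their bounds are, up to logarithms, $N^{3/2}\delta^{-3}$ for the Euler method and $N\delta^{-4}$ for small batches. Pedrotti and Whalley (2026) and Paulin and Whalley (2026) prove first-order Wasserstein bias bounds with only Lipschitz gradients. For SGLD this uses a fourth moment of the gradient noise; with two moments their bound is of order $\sqrt\eta$.

Extrapolation rests on expansions of the bias, which go back to Talay and Tubaro (1990). They were developed for stochastic gradients by Vollmer et al. (2016) and Durmus et al. (2016), and recently by Ye et al. (2026). Those expansions fix the target and the noise and let $h\to0$. A comparison of batchsizes needs an expansion that is uniform as the noise grows with $N$.

We prove such an expansion and show that its order in $\eta$ is four in the worst case, however many stepsizes are combined with bounded weights. We then turn this obstruction into a lower bound on total cost, for arbitrary signed weights and varying stepsizes. It matches the upper bound without a logarithmic gap.

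Section 2 defines the estimators and states the results and assumptions. Section 3 proves the lower bounds and Section 4 the upper bounds. Sections 5 and 6 discuss consequences and open cases.

## 2 Background and Main Results

Let $\pi(d\theta)\propto\exp(-\sum_{i=1}^NU_i(\theta))\,d\theta$ on $\mathbb R^d$ have mode $\theta^*$. A *run* of SGLD is

$$\theta_{k+1}=\theta_k-h_k\frac N{n_k}\sum_{i\in S_k}\nabla U_i(\theta_k)+\sqrt{2h_k}\,\xi_k,\qquad 0\le k<K.$$

Here $S_k$ is a uniform subset of $\{1,\dots,N\}$ of size $n_k$ and $\xi_k$ is standard Gaussian, all independent. The Euler method has $n_k=N$. Put

$$r_k=Nh_k,\qquad \eta_k=N^2h_k/n_k,\qquad\text{so that}\quad r_k/\eta_k=n_k/N.$$

A run is *admissible* if

$$0<r_k\le\tfrac14,\qquad \eta_k\le1,\qquad h_{k+1}\le2h_k,\qquad n_{k+1}\ge n_k.\tag{1}$$

The first two conditions are the stability and noise conditions of Nagapetyan et al., with constants fixed. The last two allow constant or decreasing stepsizes and growing batches.

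A *linear estimator* combines finitely many independent admissible runs:

$$\mathcal M(f)=\sum_{\text{runs}}\sum_{k=0}^{K}w_kf(\theta_k),\qquad \operatorname{cost}(\mathcal M)=\sum_{\text{runs}}\sum_{k<K}n_k .$$

The weights are real and their total is one. Lengths, schedules and weights may differ between runs. They may depend on $N$, the target accuracy and the constants in Section 2.2, but not on the $U_i$ or the initial law. Examples are averages of endpoints, ergodic averages, and extrapolations of either.

We say that $\mathcal M$ is *$\delta$-accurate for $f$* on a class of problems if, for every problem in the class,

$$\mathbb E(\mathcal M(f)-\pi(f))^2\le\delta^2/N.$$

Throughout, $0<\delta\le1/2$.

We work on the scale of the posterior, $x=\sqrt N(\theta-\theta^*)$, with $V_i(x)=NU_i(\theta)$. Define

$$b_S(x)=\frac1{|S|}\sum_{i\in S}\big(\nabla V_i(x)-\nabla V_i(0)\big),\qquad \gamma_i=-\frac{\nabla U_i(\theta^*)}{\sqrt N}.$$

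Then $\sum_i\gamma_i=0$, and a run becomes

$$X_{k+1}=X_k-r_kb_{S_k}(X_k)+J_k+\sqrt{2r_k}\,\xi_k,\qquad J_k=\eta_k\sum_{i\in S_k}\gamma_i.\tag{2}$$

The task is now to reach error $\delta$ for 1-Lipschitz functions of $x$.

As a motivating example, take $d=1$, $b_S(x)=x$ and constant parameters. The stationary variance of (2) is

$$\frac{2+c\eta}{2-r},\qquad c=\frac{N-n}{N-1}\sum_i\gamma_i^2 .$$

For fixed $n$, both $r$ and $\eta$ are proportional to $h$. Extrapolation therefore cancels both errors to any order.

The following heuristic explains why this fails in general. Let one observation have $\gamma_1\approx\lambda$, balanced evenly by the others. The chain makes jumps of length $\lambda\eta$ and feels a constant force $-\lambda$ between them. Add to the potential a ripple of frequency $\omega$ and height $\omega^{-2}$, which keeps the curvature bounded. The ripple slows the response to the constant force by a fraction of order $\omega^{-4}$, but it does not impede jumps longer than its wavelength. For $\eta\gg1/(\lambda\omega)$ and $r\ll\omega^{-2}$, the mean therefore shifts by about $\lambda\omega^{-4}$. This shift does not depend on the stepsize, so extrapolation leaves it unchanged.

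This transport mechanism is known in physics as a shot-noise ratchet (Łuczka et al., 1995). Spiked gradient noise is also used by Paulin and Whalley (2026), in a lower bound for a Gaussian target.

### Additional Notation

We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on $d$, on $a$ and $\sigma$ below, on the order $m$ of extrapolation, and on fixed moment or weight exponents. They never depend on $N$, $\delta$, $\Lambda$ or the schedules. We put $\langle x\rangle=(1+|x|^2)^{1/2}$.

### 2.1 Main Results

The class $\mathcal C$ below expresses the assumptions of Nagapetyan et al. The subclass $\mathcal C_\Lambda$ also requires $\sum_i|\gamma_i|^5\le\Lambda$. All costs refer to linear estimators.

**(A1)** On $\mathcal C$, for $N^{-12/5}\le\delta\le1/2$, the least cost of $\delta$-accuracy for all 1-Lipschitz $f$ is of order
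$$N\delta^{-9/4}.$$
The lower bound needs only the posterior mean (Theorem 5). The upper bound uses batchsize one, stepsizes $h,2h,3h,4h$ and weights $4,-6,4,-1$ (Theorem 13).

**(A2)** With full gradients, the posterior mean costs at least order $N\delta^{-5/2}$, on every $\mathcal C_\Lambda$ (Theorem 5).

**(A3)** With nonnegative weights, the least cost on $\mathcal C$ for all 1-Lipschitz $f$ is of order $N\delta^{-3}$ at every batchsize (Theorems 7 and 13).

**(A4)** On $\mathcal C_\Lambda$, for $\delta\ge N^{-3/2}$ and every fixed integer $m\geq 1$, the least cost for all 1-Lipschitz $f$ satisfies
$$N\delta^{-2}\big(1+(\Lambda/\delta)^{1/4}\big)\lesssim\operatorname{cost}\lesssim N\delta^{-2}\big(\delta^{-1/m}+(\Lambda/\delta)^{1/4}\big).$$

**Remark.** The cost lower bounds concern linear estimators, not all algorithms. They do not cover control variates (Baker et al., 2019) or multilevel couplings between runs (Giles et al., 2020), which can be cheaper. The bias bound in Theorem 6 does hold under any coupling.

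### 2.2 Assumptions

Fix $d\ge1$, $a\in(0,1)$ and $\sigma>0$. A problem in $\mathcal C$ consists of smooth functions $U_1,\dots,U_N$ and an initial law with the following properties.

**H1** The eigenvalues of every $\nabla^2U_i(\theta)$ lie in $[1-a,1+a]$.

**H2** $\sum_i|\gamma_i|^2=N^{-1}\sum_i|\nabla U_i(\theta^*)|^2\le\sigma^2$.

**H3** Each run starts from an independent draw of the initial law, and $N\,\mathbb E|\theta_0-\theta^*|^2\le2d$.

Any two distinct positive curvature bounds take the form H1 after a change of units. H1 corresponds to assumptions S1–S3 of Nagapetyan et al. Given H1, assumption H2 is a quantitative form of their S4. H3 is the warm start in their analysis of subsampling; as there, its cost is not counted. No bound on third derivatives is imposed.

For $0\le\Lambda\le\sigma^5$, the class $\mathcal C_\Lambda$ adds

**H4** $\sum_i|\gamma_i|^5=N^{-5/2}\sum_i|\nabla U_i(\theta^*)|^5\le\Lambda$.

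By H2, $\mathcal C=\mathcal C_{\sigma^5}$. A bounded empirical fifth moment of the gradients corresponds to $\Lambda=O(N^{-3/2})$.

## 3 Lower bounds for the strongly log-concave case

It suffices to treat $d=1$, since we can append independent standard Gaussian coordinates. In this section $x=\sqrt N\theta$, and

$$V_i(x)=\tfrac12x^2-\Phi(x)-N\gamma_ix,\qquad \gamma_i=\lambda(\mathbf 1_{i=1}-1/N),\qquad 0\le\lambda\le\Lambda^{1/5}.$$

The force $u=\Phi'$ is either zero or

$$u(x)=\frac a\omega\,g(x)\cos(\omega x+\phi),\qquad \omega\ge2,\qquad g\equiv1\ \text{ or }\ g(x)=\frac{1+\sin x}3 .$$

We have $|u|\le a/\omega$ and $|u'|\le a$, and the mode lies in $[-1/2,1/2]$. Unless stated otherwise, $X_0\sim\mathcal N(0,1)$. All these problems belong to $\mathcal C_\Lambda$. A run obeys

$$X_{k+1}=(1-r_k)X_k+r_ku(X_k)+J_k+\sqrt{2r_k}\,\xi_k,\qquad J_k=\lambda(\eta_kB_k-r_k),\tag{3}$$

where $B_k$ is Bernoulli with mean $r_k/\eta_k$.

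### 3.1 Controlling the variance

Within a run, put

$$Q_{lk}=\prod_{l<j<k}(1-r_j),\qquad \beta_l=\sum_{k>l}w_kQ_{lk}\qquad(l\ge-1).$$

Telescoping gives

$$\sum_{0\le l<k}r_lQ_{lk}=1-Q_{-1,k},\qquad \sum_{l\le j<k}r_jQ_{jk}^2\ge\tfrac12(1-Q_{l-1,k}^2).\tag{4}$$

For an array $F$ indexed by the steps of all runs, define

$$[F]=\sum\beta_kr_kF_k,\qquad [F]_+=\sum|\beta_k|r_k|F_k|,\qquad \|F\|^2=\sum r_kF_k^2,$$

with sums over all steps of all runs. The number of passes through the data is

$$\mathcal P=\operatorname{cost}(\mathcal M)/N=\sum r_k/\eta_k\ge\|1\|^2 .$$

Solving (3), we obtain for the identity function

$$\mathcal M(x)=\sum_{\text{runs}}\beta_{-1}X_0+\sum\beta_k\big(r_ku(X_k)+J_k+\sqrt{2r_k}\,\xi_k\big).\tag{5}$$

**Lemma 1.** *If $\mathcal M$ is $\delta$-accurate for the mean on $\mathcal C_\Lambda$, then*

$$\|\beta\|\le\delta,\qquad [F]_+\le\delta\|F\|,\qquad [1]\ge\tfrac12,\qquad \mathcal P\ge\tfrac14\delta^{-2}.$$

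*Proof.* Take $u=0$, $\lambda=0$ and $X_0\sim\mathcal N(1,1)$, which satisfies H3. By (5), the variance is at least $2\|\beta\|^2$. By (4), the bias is $\sum_{\text{runs}}\beta_{-1}=1-[1]$. The other two claims follow by Cauchy–Schwarz. ∎

### 3.2 Controlling the bias

Write $s=\omega^2$ and $\kappa_g=\frac{a^2}2\mathbb E[g(\xi)g'(\xi)]$ for a standard Gaussian $\xi$. Thus $\kappa_g=0$ for $g\equiv1$, and $\kappa_g=a^2e^{-1/2}/18$ for the other choice of $g$.

A ripple of varying height changes the effective potential, as is familiar in homogenisation (Duncan et al., 2016). Here it moves the posterior mean.

**Lemma 2.** *For every $\phi$, the posterior mean is $\kappa_gs^{-2}+O(\omega^{-5})$.*

*Proof.* The mean is $\mathbb E[\xi e^{\Phi(\xi)}]/\mathbb E[e^{\Phi(\xi)}]$. Choose $\Phi$ as a trigonometric sum without constant term. Its frequencies have modulus at least $\omega-1$, and

$$\Phi(x)=as^{-1}g(x)\sin(\omega x+\phi)+O(\omega^{-3}).$$

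Expand the exponentials. The linear terms are exponentially small in $s$, as is the oscillating part of $g^2\sin^2(\omega x+\phi)$ after integration. What remains is $\frac{a^2}{4s^2}\mathbb E[\xi g(\xi)^2]+O(\omega^{-5})$. Gaussian integration by parts finishes the proof. ∎

Now let $\phi$ be uniform on $[0,2\pi)$, and include it in all expectations. Put $D_k=\mathbb E\,u(X_k)$, so that $\mathbb E\mathcal M(x)=[D]$ by (5). Within a run let $t_k=\sum_{j<k}r_j$, and define

$$H_k(s)=\sum_{l<k}r_le^{-s(t_k-t_l)}.$$

Comparison with an integral gives $H_k(s)\le1/s$ for every $s>0$. Since $t_k-t_l\ge r_{k-1}\ge r_k/2$, it follows that

$$sH_k(s)+s^2|H_k'(s)|\lesssim e^{-sr_k/4}.\tag{6}$$

The next lemma shows that the same function $H_k$ governs the response to both kinds of ripple.

**Lemma 3.** *Consider any admissible run.*

*(a) If $g=(1+\sin x)/3$ and $\lambda=0$, then*

$$D_k=\kappa_g\frac{H_k(s)}s+O(s^{-2}R_k),\qquad R_k=\omega^{-1}+e^{-sr_k/4}\max_{j\le k}r_j .$$

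*(b) If $g\equiv1$ and $\lambda>0$, put $\eta_*=1/(\lambda\omega)$. Then*

$$D_k=-\frac{a^2\lambda}2H_k'(s)+O\big(\lambda s^{-2}(\eta_*+Y_k)\big),\qquad Y_k=s\sum_{j<k}r_je^{-s(t_k-t_j)/2}\min\{1,\eta_*/\eta_j\}.$$

*Proof.* Let $X^0$ solve (3) with $u=0$ and the same initial point and noise. By (4), $|X_l-X_l^0|\le a/\omega$. Also $\mathbb E|J_l|\le2\lambda r_l$ and $\mathbb EJ_l^2\le\lambda^2r_l$. Hence

$$\mathbb EX_l=O(\omega^{-1}),\qquad \mathbb EX_l^2\lesssim1.\tag{7}$$

*Step 1: an exact formula.* For $\mu\in\{1,2\}$ put $A_k^\mu(\zeta)=\mathbb Ee^{\mathrm i\mu\phi+\mathrm i\zeta X_k}$. Then $A_0^\mu=0$. Fix $k$, and write $\zeta_l=\zeta Q_{lk}$, $\tau_l=t_k-t_l$ and $\chi_j(\zeta)=\mathbb Ee^{\mathrm i\zeta J_j}$. Iterating (3) gives

$$A_k^\mu(\zeta)=\sum_{l<k}\Big(\prod_{l\le j<k}e^{-r_j\zeta_j^2}\chi_j(\zeta_j)\Big)\,\mathbb E\Big[e^{\mathrm i\mu\phi+\mathrm i\zeta_{l-1}X_l}\big(e^{\mathrm ir_l\zeta_lu(X_l)}-1\big)\Big].\tag{8}$$

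Let $\omega/2\le\zeta\le3\omega$. By (4),

$$\sum_{l\le j<k}r_j\zeta_j^2\ge\tfrac12\zeta^2(1-e^{-2\tau_l})\ge\tfrac s8\min\{\tau_l,\tfrac12\}.$$

The expectation in (8) is $O(r_le^{-\tau_l})$. The terms with $\tau_l>1/2$ therefore total $O(e^{-s/16})$, and

$$|A_k^\mu(\zeta)|\lesssim s^{-1}.\tag{9}$$

*Step 2: expansion.* Write $g(x)=\sum_{|\nu|\le1}g_\nu e^{\mathrm i\nu x}$, so that

$$D_k=\frac a\omega\operatorname{Re}\sum_\nu g_\nu A_k^1(\omega+\nu).$$

Take $\zeta=\omega+\nu$ and a term of (8) with $\tau=\tau_l\le1/2$. Let $\mathcal E$ denote any quantity of size $O(s^{-1}(1+s\tau)^C)$, with $C$ an absolute constant. In particular $r_l$, $\tau$ and $s\tau^2$ are of this size. We have $\zeta_j=\zeta(1+O(\tau))$ for $l\le j<k$, and

$$\zeta_{l-1}-\omega=\nu-\omega\tau+O(\tau+\omega\tau^2).$$

In the expectation in (8), replace $e^{\mathrm ir_l\zeta_lu}-1$ by $\mathrm ir_l\zeta_lu$, with error $O(r_l^2)$. Then use

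$$e^{\mathrm i\phi}u(x)=\frac a{2\omega}g(x)\big(e^{-\mathrm i\omega x}+e^{2\mathrm i\phi}e^{\mathrm i\omega x}\big).$$

The second summand contributes $O(r_l/s)$, by (9) with $\mu=2$. By (7), the expectation thus equals

$$\frac{\mathrm iar_l}2\Big(\mathbb E\big[g(X_l)e^{\mathrm i\nu X_l}(1+\nu/\omega-\mathrm i\omega\tau X_l)\big]+\mathcal E\Big).$$

Next, $\sum_{l\le j<k}r_j\zeta_j^2=s\tau+2\nu\omega\tau+\mathcal E$, and this sum is at least $s\tau/8$. Therefore

$$\prod_{l\le j<k}e^{-r_j\zeta_j^2}=e^{-s\tau}(1-2\nu\omega\tau)+e^{-s\tau/8}\mathcal E.$$

Finally, $|\chi_j|\le1$ and $|\chi_j'|\le2\lambda r_j$ give

$$\prod_{l\le j<k}\chi_j(\zeta_j)=1-\Gamma_l+\mathcal E,\qquad \Gamma_l=\sum_{l\le j<k}(1-\chi_j(\omega))=O(\omega\tau).$$

Multiply the three expansions. A product of two correction terms is again $\mathcal E$, and $\sum_lr_le^{-s\tau_l/8}\mathcal E=O(s^{-2})$. Extending the main sum to $\tau_l>1/2$ adds an exponentially small error. Since $\sum_\nu\nu g_\nu e^{\mathrm i\nu x}=-\mathrm ig'(x)$, taking real parts yields

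$$D_k=\frac{a^2}2\sum_{l<k}r_le^{-s\tau_l}\,\mathbb E\Big[\frac{gg'}s+\tau_l(X_lg^2-2gg')+\frac{\operatorname{Im}\Gamma_l}\omega g^2\Big]+O(\omega^{-5}),\tag{10}$$

where $g$ and $g'$ are evaluated at $X_l$.

*Step 3: the two cases.* In case (a), $\Gamma_l=0$ and $X_l^0\sim\mathcal N(0,v_l)$, where

$$v_l=1+\sum_{j<l}r_j^2Q_{jl}^2\in[1,1+\max_{j\le k}r_j].\tag{11}$$

We may thus replace $X_l$ by a standard Gaussian in each of $\mathbb E[gg']$ and $\mathbb E[X_lg^2-2gg']$, with error $O(\omega^{-1}+\max_{j\le k}r_j)$. The second expectation then vanishes. Together with (6), this proves (a).

In case (b), $g'=0$, and the term containing $\mathbb EX_l$ is $O(\omega^{-5})$. With $y_j=\eta_j/\eta_*$,

$$\chi_j(\omega)=e^{-\mathrm i\lambda\omega r_j}\Big(1+\frac{r_j}{\eta_j}(e^{\mathrm iy_j}-1)\Big).$$

Consequently

$$\operatorname{Im}(1-\chi_j(\omega))=\lambda\omega r_j\Big(1-\frac{\sin y_j}{y_j}\Big)+O(sr_j^2).$$

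Insert this in (10). The leading term gives $-\frac{a^2\lambda}2H_k'(s)$, and the remainders give $O(\omega^{-5})=O(\lambda s^{-2}\eta_*)$. For the sine terms, exchange the sums over $l$ and $j$ and use

$$\sum_{l\le j}r_le^{-s\tau_l}\le2s^{-1}e^{-s\tau_j/2}.$$

They contribute $O(\lambda s^{-2}Y_k)$. ∎

To reproduce the true shift in case (a), an estimator needs $[H(s)]\approx1/s$. To avoid the false shift in case (b), it needs $[H'(s)]\approx0$. These requirements conflict unless the error terms are large.

**Corollary 4.** *Suppose that the absolute bias for the mean is at most $b$ throughout $\mathcal C_\Lambda$. For every $\omega\ge2$,*

$$|s[H(s)]-1|\lesssim bs^2+\omega^{-1}+[R]_+.\tag{12}$$

*If $\lambda=\Lambda^{1/5}>0$, then also*

$$1\lesssim bs^2/\lambda+\eta_*+\sup\,[R+\eta_*+Y]_+,\tag{13}$$

*where the supremum is over the arrays of Lemma 3 at frequencies in $[\omega,\sqrt2\,\omega]$.*

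*Proof.* Average the bias over $\phi$. Lemmas 2 and 3(a) give (12). Lemmas 2 and 3(b) give

$$s^2|[H'(s)]|\lesssim bs^2/\lambda+\eta_*+[\eta_*+Y]_+ .$$

Insert both bounds, and $\lambda\le\sigma$, in the identity

$$\frac12=\big(1-s[H(s)]\big)+\frac12\big(2s[H(2s)]-1\big)-s\int_s^{2s}[H'(z)]\,dz .\qquad∎$$

### 3.3 Cost bounds

**Theorem 5.** *Let a linear estimator be $\delta$-accurate on $\mathcal C_\Lambda$ for the first coordinate of the posterior mean. Then*

$$\operatorname{cost}(\mathcal M)\gtrsim N\delta^{-2}\big(1+(\Lambda/\delta)^{1/4}\big).$$

*Its total number of steps satisfies $\mathcal K\gtrsim\delta^{-5/2}$. In particular, with full gradients the cost is at least of order $N\delta^{-5/2}$.*

*Proof.* By (1), $\max_{j\le k}r_j\le n_k/N$. Since $r_ke^{-sr_k/2}\lesssim1/s$, we get

$$\|R\|^2\lesssim\mathcal P/s.\tag{14}$$

Next, $Y_k\le2$. The condition $r_k\le2r_{k-1}$ gives $s\sum_{k>j}r_ke^{-s(t_k-t_j)/2}\le4$. Hence

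$$\|Y\|^2\le2\sum r_kY_k\le8\sum r_j\eta_*/\eta_j=8\eta_*\mathcal P .$$

If $\eta_*\le1$ and $\omega\ge2$, Lemma 1 and (13) therefore give

$$1\lesssim\delta s^2/\lambda+\eta_*+\delta\sqrt{\eta_*\mathcal P}.$$

For $\Lambda>0$, choose $\omega=(c\lambda/\delta)^{1/4}$ with $c$ small enough to absorb the first term. Then $\eta_*=(\delta/(c\Lambda))^{1/4}$. If $\eta_*$ is below a small constant, then $\omega\ge1/(\sigma\eta_*)\ge2$ and the second term is absorbed too. This leaves $\mathcal P\gtrsim\delta^{-2}/\eta_*$. Otherwise, or if $\Lambda=0$, the claim is contained in Lemma 1.

For the number of steps, (6) gives $\|sH(s)\|^2\lesssim\mathcal K/s$. Since $\mathcal P\le\mathcal K$, Lemma 1, (12) and (14) give

$$1\lesssim\delta s^2+\omega^{-1}+\delta\sqrt{\mathcal K/s}.$$

Taking $s=c\delta^{-1/2}$ proves the claim for small $\delta$. Lemma 1 covers the other values. ∎

**Theorem 6.** *Suppose that all runs are admissible, have constant parameters and satisfy $\eta_k\ge\eta$. Suppose also that $\sum|w_k|\le W$. Under any coupling of the runs, some problem in $\mathcal C_\Lambda$ has bias at least of order $\Lambda(\eta/W)^4$ for the rescaled posterior mean.*

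*Proof.* Assume $\Lambda>0$. Corollary 4 does not use independence between runs. By (4), $[F]_+\le W\max|F_k|$. Here $R_k\lesssim\omega^{-1}$ and $Y_k\le2\eta_*/\eta$, so (13) becomes

$$1\lesssim bs^2/\lambda+W\eta_*/\eta.$$

Choose $\omega$ so that $\eta_*=c\eta/W$ with $c$ small. Then $b\gtrsim\lambda\omega^{-4}=\Lambda\eta_*^4$. ∎

**Theorem 7.** *A linear estimator with nonnegative weights that is $\delta$-accurate on $\mathcal C$ for all 1-Lipschitz $f$ has cost at least of order $N\delta^{-3}$.*

*Proof.* Take $u=0$, $\lambda=\min\{\sigma,1\}$ and $f(x)=\cos x$, so that $\pi(f)=e^{-1/2}$. For $|\zeta|\le1$ and $p=r_l/\eta_l$,

$$|\chi_l(\zeta)|^2=1-2p(1-p)(1-\cos(\lambda\eta_l\zeta))\le e^{-c\zeta^2r_l(\eta_l-r_l)}.$$

The Gaussian part of $X_k$ has the variance in (11). Thus

$$\mathbb E\cos X_k\le e^{-1/2-c'y_k},\qquad y_k=\sum_{l<k}r_l\eta_lQ_{lk}^2\le1.$$

Put $\tilde\beta_l=\sum_{k>l}w_kQ_{lk}^2\in[0,\beta_l]$. Accuracy forces $\sum r_l\eta_l\tilde\beta_l=\sum w_ky_k\lesssim\delta$. By (4) and Lemma 1, $\sum r_l\tilde\beta_l\ge[1]/2\ge1/4$. Hölder's inequality now gives

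$$4^{-3}\le\Big(\sum r_l\eta_l\tilde\beta_l\Big)\Big(\sum r_l\tilde\beta_l^2\Big)\Big(\sum r_l/\eta_l\Big)\lesssim\delta^3\mathcal P.\qquad∎$$

## 4 Extrapolation for the strongly log-concave case with subsampling

Fix a problem in $\mathcal C_\Lambda$ and a batchsize $n$. We return to (2), with the mode at zero and a constant step $r\le1/4$ such that $\eta=rN/n\le1$. Note that $r\le\eta$. Let $P$ be the transition operator, and put

$$Z=J+\sqrt{2r}\,\xi,\qquad b=\mathbb Eb_S,\qquad \mathcal L=\Delta-b\cdot\nabla .$$

The operator $\mathcal L$ generates the Langevin diffusion for the rescaled posterior, which we still call $\pi$.

For $0\le t\le1$, the map $T_S^t(x)=x-trb_S(x)$ is a diffeomorphism fixing zero. Its Jacobian is symmetric with eigenvalues in $[1/2,1]$, so $|x|/2\le|T_S^tx|\le|x|$. The map $T_S=T_S^1$ is $(1-(1-a)r)$-Lipschitz. By synchronous coupling, the chain has a unique invariant law $\pi_r$.

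The error scales are

$$e_j=r^{j/2}+\eta\,(\eta\Lambda^{1/3})^j,\qquad 0\le j\le3 .$$

They satisfy $e_le_{j-l}\le4e_j$, and $e_3=r^{3/2}+\Lambda\eta^4$.

### 4.1 Controlling the bias

We use the Poisson equation method of Mattingly et al. (2010). Its usual derivative bounds are not uniform under H1. We therefore place three derivatives on the Poisson solution and two on the density of $\pi_r$. This total of five is the reason for the fifth moment in H4.

**Lemma 8.** *For $0\le j\le3$, fixed $\alpha\ge0$ and $|v|\le1$,*

$$\mathbb E|J|^{2+j}\lesssim r\min\{e_j,\eta^{1+j}\},\qquad \mathbb E[|Z|^{2+j}\langle Z\rangle^\alpha]\lesssim re_j,$$

$$\mathbb E[|Z|^2e^{\alpha|Z|}]\lesssim r,\qquad \mathbb Ee^{v\cdot J}\le e^{Cr}.$$

*Proof.* The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). For independent centred $W_i$ and $p\ge2$, Rosenthal (1970) gives

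$$\mathbb E\Big|\sum W_i\Big|^p\le C_p\Big(\big(\textstyle\sum\mathbb EW_i^2\big)^{p/2}+\sum\mathbb E|W_i|^p\Big).$$

Applying both facts to each coordinate, and using $n/N=r/\eta$, we get

$$\mathbb E|J|^p\lesssim(r\eta)^{p/2}+r\eta^{p-1}\sum_i|\gamma_i|^p .$$

For $p\ge2+j$, Hölder's inequality with H2 and H4 bounds the last sum by $O(\Lambda^{j/3})$. The first two claims follow.

The summands of $J$ are centred and bounded by $\sigma$. The same comparison thus gives $\mathbb Ee^{v\cdot J}\le(1+C\eta^2/N)^n\le e^{Cr}$ for $v$ in any fixed ball. A bound of this form then holds for $Z$. The third claim follows from $y^2e^{\alpha|y|}\lesssim\cosh((\alpha+1)y)-1$, applied to the coordinates with $\alpha\sqrt d$ in place of $\alpha$. ∎

**Lemma 9.** *The law $\pi_r$ has a density $\rho$, and $\|\langle x\rangle^\alpha\rho\|_{H^2}\lesssim1$ for every fixed $\alpha\ge0$.*

*Proof.* We first bound exponential moments. Let $W(x)=e^{\alpha\langle x\rangle}$ with $\alpha>0$, and let $\nu(x)=x/\langle x\rangle$. Taylor's formula gives

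$$W(T_Sx+Z)\le W(T_Sx)\big(1+\alpha\nu(T_Sx)\cdot Z+C|Z|^2e^{\alpha|Z|}\big).$$

By convexity, $\langle T_Sx\rangle\le\langle x\rangle-(1-a)r(\langle x\rangle-1)$. Since $|\nabla\nu(y)|\le1/\langle y\rangle$, we also have $|\nu(T_Sx)-\nu(x)|\lesssim r$. Lemma 8 and $\mathbb EZ=0$ now give

$$PW\le(1+Cr)e^{-\alpha(1-a)r(\langle x\rangle-1)}W\le(1-r)W+C'r .$$

Thus $\pi_r(W)\lesssim1$. As $\rho$ is a Gaussian convolution, all the norms below are finite.

Write the density of the image of $\pi_r$ under $T_S$ as $\rho+rF_S$. Then

$$rF_S(T_Sx)=\frac{\rho(x)}{\det\nabla T_S(x)}-\rho(T_Sx),$$

and so

$$|F_S(T_Sx)|\lesssim\rho(x)+|x|\int_0^1|\nabla\rho(T_S^tx)|\,dt.\tag{15}$$

For $|v|\le1$, let a subscript $v$ denote multiplication by $e^{v\cdot x}$. The Fourier transform of the stationarity equation gives

$$e^{r|\zeta|^2-r|v|^2}|\hat\rho_v(\zeta)|\le\mathbb E\big[e^{v\cdot J}\big(|\hat\rho_v(\zeta)|+r|\hat F_{S,v}(\zeta)|\big)\big].$$

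By Lemma 8, $(|\zeta|^2-C)|\hat\rho_v|\le\mathbb E[e^{v\cdot J}|\hat F_{S,v}|]$. Put $w=e^{3\langle x\rangle}$. Plancherel's theorem, (15) and a change of variables yield

$$\|\rho_v\|_{H^2}\lesssim\|w\rho\|_{L^2}+\|w\nabla\rho\|_{L^2}.\tag{16}$$

Let $M=\|\rho\|_{H^2}$, and choose $p>2$ with $H^2\subset L^p$. Hölder's inequality between $L^p$ and an exponentially weighted $L^1$ gives $\|w^2\rho\|_{L^2}\lesssim M^\vartheta$ for some $\vartheta<1$. Integration by parts gives

$$\|w\nabla\rho\|_{L^2}^2\lesssim\|w^2\rho\|_{L^2}M\lesssim M^{1+\vartheta}.$$

With $v=0$, (16) now implies $M\lesssim1$. Hence its right side is $O(1)$. Summing over the signed coordinate vectors $v$ bounds $\rho\sum_i\cosh x_i$ in $H^2$, which suffices. ∎

For integer $s$, let $\mathcal H^s_\alpha$ be the space with norm $\|u\|_{s,\alpha}=\|\langle x\rangle^{-\alpha}u\|_{H^s}$. Lemma 9 extends $\pi_r$ to distributions:

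$$|\pi_r(u)|\lesssim\|u\|_{-2,\alpha}.\tag{17}$$

We say that an operator $A$ *maps $s\to s'$ with size $M$* if $\|Au\|_{s',\alpha'}\lesssim M\|u\|_{s,\alpha}$ for every $\alpha\geq0$, where $\alpha'$ depends only on $\alpha$ and $d$. We use four standard facts.

- A derivative maps $s\to s-1$, and $B=(1-\Delta)^{-1}$ maps $s\to s+2$, both with size 1.
- Translation by $y$ has norm $O(\langle y\rangle^\alpha)$ on $\mathcal H^s_\alpha$.
- Multiplication by a component of $b_S$ or $b$ maps $s\to s$ with size 1 for $|s|\le1$. This is the product rule and duality.
- Composition with $T_S^t$ maps $0\to0$ with size 1.

**Lemma 10.** *Let $s\in\{-1,0,1\}$. There is a linear operator $\mathcal R$, mapping $s\to s+2$ with size 1, such that $-\mathcal L\mathcal Rg=g-c(g)$ for a constant $c(g)$. If $g$ is Lipschitz, then $c(g)=\pi(g)$.*

*Proof.* Put $K=B-b\cdot\nabla B$, so that $I=-\mathcal LB+K$. Then

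$$g=-\mathcal L\sum_{i=0}^dBK^ig+g_1,\qquad g_1=K^{d+1}g .$$

The operator $K$ maps $s\to\min\{s+1,1\}$ with size 1. Normalise $\|g\|_{s,\alpha}=1$. Then $Kg$ is bounded in a weighted $L^2$ space, and $g_1$ in a weighted $H^1$ space.

The kernels of $B$ and $\nabla B$, multiplied by any polynomial, lie in $L^{2d/(2d-1)}$. By Young's inequality, each application of $K$ lowers the reciprocal integrability exponent by $1/(2d)$. Hence $|g_1|\lesssim\langle x\rangle^{\alpha'}$.

Let $P_t$ be the Langevin semigroup. For a $(1-a)$-strongly convex potential minimised at zero, reflection coupling gives

$$\|P_t(x,\cdot)-\pi\|_{\rm TV}\lesssim\langle x\rangle e^{-(1-a)t};$$

see Durmus and Moulines (2019). Itô's formula gives $P_t\langle\cdot\rangle^{p}(x)\lesssim\langle x\rangle^{p}$ for fixed $p$, uniformly in $t$. By Cauchy–Schwarz,

$$v=\int_0^\infty(P_tg_1-\pi(g_1))\,dt$$

converges and satisfies $|v|\lesssim\langle x\rangle^{\alpha'+1}$. It solves $-\mathcal Lv=g_1-\pi(g_1)$ in distributions, so

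$$v=B\big(v-b\cdot\nabla v+g_1-\pi(g_1)\big).$$

Three uses of this identity bound $v$ successively in weighted $H^1$, $H^2$ and $H^3$. Set $\mathcal Rg=\sum_{i=0}^dBK^ig+v$. For Lipschitz $g$, integration against $\pi$ identifies $c(g)$. ∎

**Lemma 11.** *Let $j\in\{1,2,3\}$. On $\mathcal H^j_\alpha$, the operator $\mathcal D=(P-I)/r-\mathcal L$ is the sum of at most nine terms $r^iA$ and a remainder. The remainder maps $j\to-2$ with size $e_j$. In each term, $i\ge1$ is an integer and $A$ does not depend on $r$. Moreover, for some $0\le l<j$,*

$$r^iA\ \text{ maps }\ j\to j-2-l\ \text{ with size }\ \min\{\eta^i,e_l\}.$$

*Proof.* Put $v_S(x)=\mathbb E[u(x+Z)\mid S]$. Then $\mathcal D=\mathcal D_1+\mathcal D_2+\mathcal D_3$, where

$$\mathcal D_1u=\frac{\mathbb Ev_S-u}r-\Delta u,\qquad \mathcal D_2u=-\mathbb E[b_S\cdot\nabla(v_S-u)],$$

$$\mathcal D_3u=\frac1r\,\mathbb E[v_S\circ T_S-v_S+rb_S\cdot\nabla v_S].$$

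We use Taylor's formula with integral remainder, which extends from smooth functions by density.

In $\mathcal D_1$, expand in $Z$ through order $j+1$. By Lemma 8, the remainder maps $j\to-2$ with size $e_j$. The first-order term vanishes, and the Gaussian second-order term cancels $\Delta u$.

In $\mathcal D_2$, expand through order $j-1$. The remainder has $j+1$ derivatives, so it lies in a weighted $H^{-1}$ space, where multiplication by $b_S$ is allowed. Its size is $\mathbb E[|Z|^j\langle Z\rangle^\alpha]$. For $j=1,2,3$ this is $O(\sqrt r)$, $O(r)$ and $O(re_1)$ respectively, hence $O(e_j)$.

In $\mathcal D_3$, expand along $T_S^t$. For $j=2$, the whole operator maps $2\to0$ with size $r$. Gaussian integration by parts gains one derivative of $v_S$ at the price $r^{-1/2}$, so for $j=1$ it maps $1\to0$ with size $\sqrt r$. For $j=3$, retain $\frac r2\mathbb E[b_S^{\otimes2}]:\nabla^2u$. The third-order remainder has size $r^2$, and replacing $\nabla^2v_S$ by $\nabla^2u$ costs $r^{3/2}$, both as maps $3\to0$.

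Since $J/r$ does not depend on $r$, every retained term is a monomial in $r$. They are listed below, without numerical factors. The sizes come from Lemma 8.

| Term | Present for | $i$ | $l$ | Size |
|---|---|---|---|---|
| $r^{-1}\mathbb E[J^{\otimes2}]:\nabla^2$ | $j\ge1$ | 1 | 0 | $\eta$ |
| $r^{-1}\mathbb E[J^{\otimes3}]:\nabla^3$ | $j\ge2$ | 2 | 1 | $\min\{\eta^2,e_1\}$ |
| $r^{-1}\mathbb E[J^{\otimes4}]:\nabla^4$ | $j=3$ | 3 | 2 | $\min\{\eta^3,e_2\}$ |
| $\mathbb E[J^{\otimes2}]:\nabla^2\Delta$ | $j=3$ | 2 | 2 | $r\eta$ |
| $r\Delta^2$ | $j=3$ | 1 | 2 | $r$ |
| $\mathbb E[b_S\otimes J]:\nabla^2$ | $j\ge2$ | 1 | 0 | $\sqrt{r\eta}$ |
| $\mathbb E[b_S\otimes J^{\otimes2}]:\nabla^3$ | $j=3$ | 2 | 1 | $r\eta$ |
| $r\,b\cdot\nabla\Delta$ | $j=3$ | 1 | 1 | $r$ |
| $r\,\mathbb E[b_S^{\otimes2}]:\nabla^2$ | $j=3$ | 1 | 0 | $r$ |

As $r\le\eta\le1$, each size is at most $\min\{\eta^i,e_l\}$. ∎

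**Theorem 12.** *Fix an integer $m\ge1$. For every problem in $\mathcal C_\Lambda$, batchsize $n$ and 1-Lipschitz $f$, there is a polynomial $p$ of degree less than $m$ with $p(0)=\pi(f)$ and*

$$|\pi_r(f)-p(r)|\lesssim r^{3/2}+\Lambda\eta^4+\eta^m$$

*for all $r\le1/4$ with $\eta=rN/n\le1$. The constant depends only on $d,a,\sigma,m$.*

*Proof.* We prove the following by induction on $m\ge0$. For $j\in\{1,2,3\}$ and $g\in\mathcal H^{j-2}_\alpha$, some polynomial $p$ of degree less than $m$ satisfies

$$|\pi_r(g)-p(r)|\lesssim(e_j+\eta^m)\|g\|_{j-2,\alpha}$$

for all such $r$. For $m=0$, take $p=0$ and use (17).

For $m\ge1$, normalise $\|g\|_{j-2,\alpha}=1$ and put $u=\mathcal Rg$. Stationarity gives $\pi_r(Pu-u)=0$. By Lemma 11 and (17),

$$\pi_r(g)=c(g)+\pi_r(\mathcal Du)=c(g)+\sum r^i\pi_r(Au)+O(e_j).$$

A term with $i\ge m$ is $O(\eta^m)$ by (17). If $i<m$, apply the induction hypothesis with indices $(j-l,m-i)$ to $Au$, which does not depend on $r$. This replaces $r^i\pi_r(Au)$ by a polynomial of degree less than $m$ that vanishes at zero. The error is at most a constant times

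$$\min\{\eta^i,e_l\}\,(e_{j-l}+\eta^{m-i})\lesssim e_j+\eta^m .$$

This completes the induction, with $p(0)=c(g)$. Finally take $j=3$ and $g=f-f(0)$, for which $\|g\|_{1,d+2}\lesssim1$. ∎

### 4.2 Cost bounds

Let $\bar f_r$ be the average of $f(X_1),\dots,f(X_K)$ along a run with step $r$ and batchsize $n$. Using $m$ independent runs, define

$$\mathcal M_m(f)=\sum_{q=1}^m(-1)^{q-1}\binom mq\bar f_{qr}.$$

**Theorem 13.** *Fix $m\ge1$. For every $n\le N$, one can choose $r$ and $K$ so that the runs are admissible, $\mathcal M_m$ is $\delta$-accurate on $\mathcal C_\Lambda$ for all 1-Lipschitz $f$, and*

$$\operatorname{cost}(\mathcal M_m)\lesssim\delta^{-2}\Big(n\delta^{-2/3}+N(\Lambda/\delta)^{1/4}+N\delta^{-1/m}\Big).$$

*Proof.* Couple each run synchronously to a stationary one. By contraction, H3 and Lemma 9, their averages differ by $O(1/(rK))$ in $L^2$. The function $P^lf$ is $(1-(1-a)r)^l$-Lipschitz, so the stationary covariance at lag $l$ is $O((1-(1-a)r)^l)$. Hence, if $rK\ge1$,

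$$\mathbb E(\bar f_r-\pi_r(f))^2\lesssim1/(rK).$$

For a polynomial $p$ of degree less than $m$, we have $\sum_q(-1)^{q-1}\binom mqp(qr)=p(0)$. By Theorem 12, the root mean squared error of $\mathcal M_m$ is therefore

$$O\big((rK)^{-1/2}+r^{3/2}+\Lambda\eta^4+\eta^m\big).$$

Choose

$$\eta=c\min\Big\{\frac Nn\delta^{2/3},\ (\delta/\Lambda)^{1/4},\ \delta^{1/m}\Big\},\qquad r=\frac{n\eta}N,\qquad K=\Big\lceil\frac{C}{r\delta^2}\Big\rceil,$$

with $c\le1/(4m)$ small and $C$ large. The middle entry is omitted if $\Lambda=0$. The cost is $mnK\lesssim N\delta^{-2}/\eta$. ∎

With $m=4$ and $n=1$, the cost on $\mathcal C$ is $O(\delta^{-8/3}+N\delta^{-9/4})$. The second term dominates when $\delta\ge N^{-12/5}$, and Theorem 5 completes (A1). With $m=1$ the weights are nonnegative and the cost is $O(N\delta^{-3})$ for every $n$, so Theorem 7 completes (A3). For (A4), take $n=1$, use $\delta^{-2/3}\le N$, and apply Theorem 5.

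## 5 Conclusion

For nonnegative weights, the batchsize does not affect the order of the worst-case cost. This confirms the qualitative conclusion of Nagapetyan et al. (2017), and extends it to the ergodic averages that they left open. In terms of the absolute error $\epsilon=\delta/\sqrt N$, that cost is $\epsilon^{-3}N^{-1/2}$. Their stated bound $\epsilon^{-2}\log\epsilon^{-1}$ is therefore too small for admissible plain averages: at $\epsilon=1/N$ the true order is $N^{5/2}$.

With signed weights, subsampling helps. In the range of (A1), the optimal cost is $\epsilon^{-9/4}N^{-1/8}$, and full gradients are more expensive by a factor of at least order $\delta^{-1/4}$.

The example that fixes this exponent has one gradient of order $\sqrt N$ and a curvature that oscillates within the posterior width. The assumptions permit both features. If the gradients at the mode have a bounded empirical fifth moment, (A4) gives cost $O(N\delta^{-2-1/m})$ for every fixed $m$ and all $\epsilon\ge N^{-2}$. Full gradients still cost at least order $N\delta^{-5/2}$ on that class.

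## 6 Outlook

Large batches are attractive on parallel hardware, so it would be useful to know the largest batchsize that retains the optimal cost on $\mathcal C$. Theorem 13 shows that every $n\le N\delta^{5/12}$ does. Theorem 5 shows that no $n\gg N\delta^{1/4}$ does. We have not located the threshold, nor found the optimal cost for $\delta<N^{-12/5}$.

The proof of Theorem 5 uses every condition in (1). It leaves open the case $\eta\gg1$, where SGLD behaves like stochastic gradient descent, as well as shrinking batches and data-dependent weights. It also leaves open schedules that alternate very short and very long steps. Short steps could let the chain settle into the ripples before each long step, so such schedules may avoid the obstruction.
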